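# Matching with Confidence: Entry-Wise Intervals under Adaptive Matching Interference and Optimal Learning of Stable Matchings

Claude

*Autonomous unpublished manuscript*

**Abstract.** A platform repeatedly matches $N$ workers to $K\ge N$ jobs whose mean rewards form an unknown, well-conditioned matrix of rank $r$. Existing entry-wise guarantees for this model need data from randomized matchings, so the platform stops learning once it starts to exploit. We construct, in polynomial time, confidence intervals that cover every entry in every round, even when the matchings are chosen by an arbitrary rule that reads the intervals. After an initial phase of order $\sqrt{KT/N}$ rounds, the widths of the matched pairs sum to $\widetilde O(\sqrt{rNKT})$ over $T$ rounds. The main tool is a cascade of logarithmically many holdout samples, which answers adaptive linear queries almost as accurately as fixed ones. Running the Gale–Shapley algorithm on the upper confidence bounds learns stable matchings without transfers, with total justified envy $\widetilde O(\sqrt{NKT})$ and no assumption on preference gaps. For fixed rank and conditioning, this is minimax optimal up to logarithms. In a balanced market the average worker therefore suffers $\widetilde O(\sqrt T)$. For the worst-off worker, we show that the optimal rate is instead $\min\{T^{2/3},\sqrt{NT}\}$.

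## 1. Introduction

A large matching platform cannot try every worker on every job. Tang, Chen and Xu (2026) propose to model the rewards as a low-rank matrix and to learn it by matrix completion. They address *matching interference*: a round reveals at most one entry in each row and column. Their entry-wise error bound allows a platform to learn worker preferences and then compute a stable matching.

That bound needs matchings drawn independently, with every pair having probability of order $1/K$. Their online algorithms therefore explore first and then commit. For optimal matching, the regret is $\widetilde O(rKT^{2/3})$. For stable matching, it scales as $\Delta_{\min}^{-2}$, where $\Delta_{\min}$ is the smallest gap between two rewards of one worker. A worker has $K$ rewards in $[-1,1]$, so $\Delta_{\min}\le 2/(K-1)$, and this guarantee says nothing until $T$ is of order $K^2$. Our question is: *can a platform keep sharp entry-wise guarantees while learning from the matchings that it wants to play?*

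**Adaptive Interference.** Near a pilot estimate, a low-rank model resembles a linear model of dimension $r(N+K)$. Two obstacles prevent a direct use of this fact. First, the matchings depend on earlier estimates, and the standard adaptive confidence bound inflates each interval by about $\sqrt{rK}$. Second, the linearization has an error, which regression can amplify by the same factor. A factor of $\sqrt K$ is the entire benefit of low rank. Stable matching makes the first obstacle hard to avoid, because a small change in estimated preferences can start a rejection chain that moves the market to new pairs.

| Method | Average worker | Worst-off worker |
|---|---|---|
| Separate intervals for each pair (Liu et al. 2020, Jagadeesan et al. 2021) | $\sqrt{NT}$ | $\sqrt{NT}$ |
| Explore-then-commit with the estimator of Tang et al. (2026) | $T^{2/3}$ | $T^{2/3}$ |
| **This paper, upper bound** | $\sqrt T$ | |
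| **This paper, lower bounds** | $\sqrt T$ | $\min\{T^{2/3},\sqrt{NT}\}$ |

*Table 1. Gap-free rates of cumulative justified envy for $N=K$, with fixed rank and conditioning. Logarithmic factors are omitted.*

**Contributions.** First, we show that $M$ adaptively chosen linear queries on subgaussian data can be answered with only a polylogarithmic loss in accuracy (Theorem 1). Each holdout sample corrects the previous one, and the number of corrections decays geometrically along the cascade.

Second, we obtain simultaneous entry-wise intervals for matrix completion under adaptive matchings (Theorem 2). Independent pilot estimates turn the linearization error into noise. Matching interference helps here, since it limits how often any one pilot error enters the regression.

Third, we determine the gap-free cost of learning stable matchings, both in total and for the worst-off worker (Theorems 3 and 4). The same intervals give square-root regret with changing participants, arbitrary side constraints, unknown preferences on both sides, and transfers.

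### 1.1. Related Literature

*Matrix Completion.* Chen et al. (2019) and Xia and Yuan (2021) construct entry-wise intervals under independent sampling. Duan et al. (2025) study inference under random matchings. Duan et al. (2024) treat online data through randomized exploration, with regret of order $T^{2/3}$. Linearization around estimated subspaces is due to Jun et al. (2019) and Jedra et al. (2024). The latter treat the remainder as misspecification and lose a polynomial factor in the dimension. Our pilot uses the two-sided sketching formula of Clarkson and Woodruff (2009). Estimating its factors on separate samples follows the cross-fitting idea of Newey and Robins (2018).

*Adaptive Data.* Abbasi-Yadkori et al. (2011) give the standard adaptive confidence ellipsoid. Some dependence on the dimension is unavoidable in general when the design can read the raw responses (Lattimore 2023; see also Jin 2026). Our decision rules read only the published intervals. Auer (2002) obtains independence by a layered elimination scheme, which must control the choice of actions.

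Our cascade builds on holdout reuse and description-length arguments (Dwork et al. 2015, Blum and Hardt 2015) and on "guess and check" (Rogers et al. 2020). Its updates follow Hardt and Rothblum (2010) and matching pursuit (Mallat and Zhang 1993). The new step is the recursion over holdouts. The hardness results for arbitrary statistical queries (Steinke and Ullman 2015) do not apply, because we use a known Euclidean bound on the errors of all linear combinations of queries.

*Bandits for Matching.* Liu et al. (2020) run Gale–Shapley on upper confidence bounds. Jagadeesan et al. (2021) introduce gap-free measures of instability and bound them by confidence widths. We use their reduction. Their structured models, and the contextual markets of Lin et al. (2026), assume known types or features. Sentenac et al. (2021) exploit rank one for optimal matching.

**Outline.** Section 2 states the model. Section 3 presents the cascade, and Section 4 uses it to build the intervals. Section 5 gives the online guarantees and lower bounds. All proofs are in the appendices.

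## 2. Problem Formulation

**Notation.** We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ for the Euclidean or operator norm. A random vector $Z$ is $\sigma$-subgaussian if $\mathbb E e^{\langle x,Z\rangle}\le e^{\sigma^2\|x\|^2/2}$ for all $x$. The letter $C$ denotes absolute constants, and $\widetilde O$ hides logarithmic factors.

### 2.1. A Low-Rank Two-Sided Market

Pair $e=(i,j)$ has mean reward $\Theta_e$, where $\Theta\in\mathbb R^{N\times K}$ and $N\le K$. A matching is a set of pairs in which no worker or job appears twice.

**Assumption 1.** The matrix $\Theta$ has entries in $[-1,1]$ and rank between $1$ and $r$. Its nonzero singular values are at least $\gamma\sqrt{NK}$. The platform knows $r\le N$ and $\gamma\le1$.

The entry-wise and stable matching results of Tang et al. (2026) are stated in terms of spikiness $\eta$ and condition number $\kappa$. Their conditions imply Assumption 1 with $\gamma=\|\Theta\|_\infty/(\sqrt r\,\eta\kappa)$. Some such condition is needed for entry-wise intervals, since a rank-one perturbation can change any single unobserved entry.

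Each time pair $e$ is matched, the platform observes $\Theta_e$ plus fresh 1-subgaussian noise, whose law may depend on $e$. The noises are independent across rounds and pairs. This is stronger than the noise assumption of Tang et al., who allow dependence within a round.

### 2.2. Sampling with Adaptive Interference

A *confidence procedure* first runs an initial phase with matchings of its own choice. Then, in each round $t\in[T]$:

1. The procedure publishes an interval $\widehat\Theta_{t,e}\pm W_{t,e}$ for every pair $e$.
2. A *decision rule* chooses a matching $X_t$.
3. The procedure observes the rewards $Y_{t,e}$ for $e\in X_t$.

The decision rule is an arbitrary function of $\Theta$, the intervals published so far, and exogenous variables. Exogenous variables, such as arrivals or constraints, are independent of the noises and of the procedure's random choices. The rule does not read the raw data, and the procedure need not know the rule.

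## 3. Cascaded Holdouts for Adaptive Queries

### 3.1. Cascade Design

An analyst asks queries $q_1,\dots,q_M$, each a fixed function of the earlier answers. Whatever the answers, the sequence lies in a given finite set of *admissible* sequences.

The data consist of independent *folds* $\omega_1,\dots,\omega_H$. The prefix $(q_1,\dots,q_m)$ determines an unknown target $\mu_m$ and a known unit vector $\psi_m$ in a Euclidean space. Together with $\omega_h$, it determines an estimate $y^h_m=\mu_m+\xi^h_m$.

**Assumption 2.** Each fold has an event $\mathcal G_h$, determined by $\omega_h$, with two properties.

(a) On $\mathcal G_h$, we have $|\xi^h_m|\le Q$ for all $m$ and all admissible sequences.

(b) For each *fixed* admissible sequence, each $c\in\mathbb R^M$ and each $x\ge1$,
$$\mathbb P\Big[\mathcal G_h\text{ holds and }\Big|\sum_m c_m\xi^h_m\Big|>x\Big\|\sum_m c_m\psi_m\Big\|+\|c\|_1\Big]\le 8e^{-x^2}.$$

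The basic example is $\xi^h_m=\langle\psi_m,\zeta^h\rangle$ for a subgaussian vector $\zeta^h$. The crude bound $Q$ will enter only through its logarithm.

> **Algorithm 1 (Cascade).** Input: a threshold $\lambda$. Set $z_1=\dots=z_{H-1}=0$. For each query $m$:
>
> 1. For each $h\in[H-1]$, let $c^h_m$ be the number $(y^{h+1}_m-y^h_m-\langle\psi_m,z_h\rangle)/\lambda$ rounded toward zero to an integer. Then set $z_h\leftarrow z_h+\lambda c^h_m\psi_m$.
> 2. Answer $\widehat\mu_m=y^1_m+\sum_{h<H}\langle\psi_m,z_h\rangle$.

The vector $z_h$ records the disagreements found between folds $h$ and $h+1$. To force many corrections at level $h$, the analyst needs much information about those folds. That information reaches the analyst only through the corrections at levels $h-1$ and above.

### 3.2. Accuracy Bound

**Theorem 1.** *Suppose Assumption 2 holds, $H\ge3$ and $2^{H-2}\ge MQ^2$. Let $\delta\in(0,1)$ and $\lambda=4\sqrt{H\log(48MH/\delta)}$. For every analyst,*
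$$\mathbb P\Big[\text{all }\mathcal G_h\text{ hold and }\max_m|\widehat\mu_m-\mu_m|>H\lambda\Big]\le\delta.$$

Appendix A contains the proof. It shows that the last fold triggers at most two corrections in the whole interaction. That fold remains essentially fresh, and every answer stays close to its estimate.

## 4. Entry-Wise Confidence Intervals

### 4.1. Interval Design

Fix $\delta\in(0,1)$ and a sufficiently large absolute constant $C_0$. Set
$$L=\Big\lceil C_0\log\frac{2KT}{\gamma\delta}\Big\rceil,\quad H=5L,\quad \tau=\frac{C_0rL^2}{\gamma^4},\quad n=\Big\lceil\max\Big\{\tau\sqrt{\frac{KT}{N}},\ \frac{\tau^2K}{N}\Big\}\Big\rceil.$$

A *row sample* observes each worker with $n$ independent uniform jobs. A *column sample* observes each job with $n'=\lceil nN/K\rceil$ independent uniform workers. We write an observation as $(i,j,y)$. By König's edge-coloring theorem, a bipartite multigraph of maximum degree $D$ splits into $D$ matchings. This is how samples are scheduled.

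**Initial Phase.** Each step uses new samples.

1. *Subspaces.* Take a row sample and clip its rewards to $[-L,L]$. Form $\bar\Theta$ by adding $Ky/n$ to entry $(i,j)$ for each observation. Keep the singular vectors whose singular values exceed $\gamma\sqrt{NK}/2$. Scale the left ones by $\sqrt N$ and the right ones by $\sqrt K$. Project each row onto the ball of radius $1/\gamma$. This gives matrices $\widehat U,\widehat V$ with rows $\hat u_i,\hat v_j$.

2. *Core.* From a row sample, form $\widehat S=(Nn)^{-1}\sum y\,\hat u_i\hat v_j^\top$ and $G=\widehat S^{-1}$. If this is undefined, the procedure fails and publishes $[-1,1]$ throughout.

3. *Pilots.* For each $h=0,\dots,H$, take a row sample and a column sample. Let $\hat a^h_i$ be the average of $y\hat v_j$ over worker $i$'s observations in the row sample. Let $\hat b^h_j$ be the average of $y\hat u_i$ over job $j$'s observations in the column sample. Set $\widetilde\Theta^h_{ij}=(\hat a^h_i)^\top G\hat b^h_j$.

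4. *Features.* Project $\hat a^0_i$ and $\hat b^0_j$ onto the unit ball, obtaining $a^0_i$ and $b^0_j$. The vector $\phi_{ij}$ has one block for each worker and each job. It holds $b^0_j$ in worker $i$'s block, $a^0_i$ in job $j$'s block, and zeros elsewhere.

**Online Phase.** Each matching $X_t$ will be divided into parts $X^1_t,\dots,X^H_t$, one for each fold. Define
$$\Sigma^h_t=2I+\sum_{s<t}\sum_{f\in X^h_s}\phi_f\phi_f^\top,\qquad g^h_{t,e}=(\Sigma^h_t)^{-1}\phi_e.$$
Fold $h$ refines its pilot by ridge regression on the residuals:
$$\widehat\Theta^h_{t,e}=\widetilde\Theta^h_e+\sum_{s<t}\sum_{f\in X^h_s}\langle\phi_f,g^h_{t,e}\rangle\,\big(Y_{s,f}-\widetilde\Theta^h_f\big).\tag{1}$$
The following vector records the regression weights. Its second part is indexed by all rounds $s$ and pairs $f$:
$$\psi^h_{t,e}=\Big(\sqrt2\,g^h_{t,e},\ \big(\langle\phi_f,g^h_{t,e}\rangle\,\mathbf 1\{s<t,\ f\in X^h_s\}\big)_{s,f}\Big).$$
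It satisfies $\|\psi^h_{t,e}\|^2=\phi_e^\top(\Sigma^h_t)^{-1}\phi_e$. Finally, put
$$w_{t,e}^2=\frac1T+\sum_{h=1}^H\|\psi^h_{t,e}\|^2,\qquad \psi_{t,e}=\frac{\big(\psi^1_{t,e},\dots,\psi^H_{t,e},\ T^{-1/2}\mathbf e_{t,e}\big)}{w_{t,e}},$$
where the $\mathbf e_{t,e}$ are orthonormal. Each $\psi_{t,e}$ is a unit vector.

> **Algorithm 2 (Low-Rank Confidence Intervals).** Run the initial phase. Start one copy of Algorithm 1, with the threshold $\lambda$ of Theorem 1 for $M=NKT$ and failure probability $\delta/4$. In each round $t$:
>
> 1. For every pair $e$, submit the vector $\psi_{t,e}$ and the estimates $\widehat\Theta^h_{t,e}/(10w_{t,e})$, $h\in[H]$.
> 2. If the answer is $\widehat\mu$, publish $\widehat\Theta_{t,e}=10w_{t,e}\widehat\mu$ and $W_{t,e}=10H\lambda w_{t,e}$.
> 3. Receive $X_t$. Assign each $e\in X_t$ to the first fold that maximizes $\|\psi^h_{t,e}\|$, and then observe the rewards.

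### 4.2. Coverage and Width Bound

**Theorem 2.** *Under Assumption 1 and for every decision rule, the following hold with probability at least $1-\delta$.*

*(i) The initial phase takes $O(Ln)$ rounds.*

*(ii) $|\widehat\Theta_{t,e}-\Theta_e|\le W_{t,e}$ for all $t\in[T]$ and all $NK$ pairs $e$.*

*(iii) The widths of the matched pairs satisfy*
$$\sum_{t=1}^T\sum_{e\in X_t}W_{t,e}^2=O(rKL^7),\qquad\text{and hence}\qquad\sum_{t=1}^T\sum_{e\in X_t}W_{t,e}=\widetilde O\big(\sqrt{rNKT}\big).$$

The proof is in Appendix B. Separate intervals for each pair give $\widetilde O(NK)$ for the sum of squared widths. Theorem 2 replaces the number of entries by the number of parameters. Pairs that the rule avoids may keep wide intervals, but those intervals remain valid, which is what rules out blocking pairs. The algorithm uses edge coloring and linear algebra in spaces of polynomial dimension, so it takes polynomially many arithmetic operations.

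## 5. Online Learning in the Matching Market

### 5.1. Online Stable Matching

*Problem Formulation.* As in Tang et al. (2026), $\Theta$ contains the worker rewards, and each job has a known, arbitrary strict ranking of the workers. A job is *open* to worker $i$ if it is vacant, held by $i$, or held by someone it ranks below $i$. Staying unmatched is also open and pays zero. The *justified envy* of worker $i$ is
$$\operatorname{envy}_i(X)=\text{the largest mean reward open to }i\ -\ \text{the mean reward of }i\text{ in }X.$$
A matching is stable exactly when all envies vanish. Paying each worker her envy makes it stable. Total envy therefore bounds the subset instability without transfers of Jagadeesan et al. (2021).

After the initial phase, we allow the sets of present workers and jobs, and the rankings, to change exogenously in every round. Envy is computed among those present. Let $R_i(T)$ be worker $i$'s cumulative envy in the first $T$ rounds, including the initial phase.

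*Algorithm Design.* Run Algorithm 2 with $\delta=1/(2T)$. In each online round, play the matching of Gale and Shapley (1962) for the worker rewards $\widehat\Theta_t+W_t$.

**Theorem 3.** *Under Assumption 1, this policy satisfies*
$$\sum_{i=1}^N\mathbb E[R_i(T)]=\widetilde O\big(r\gamma^{-4}\sqrt{NKT}\big).$$

Appendix C gives the proof. The bound involves no preference gap. For $N=K$, the average envy depends on the market size only through logarithms.

The next result applies to all policies, including those that read the raw data.

**Theorem 4.** *Let $r\ge2$ and $\gamma\le1/4$, and let the noise be standard Gaussian. In each case below there are fixed job rankings such that every policy obeys the stated bound on some $\Theta$ satisfying Assumption 1.*

*(a) If $2\le N\le K$, then*
$$\sum_i\mathbb E[R_i(T)]\ge\tfrac1{24}\min\{NT,\sqrt{NKT}\}.$$

*(b) If $N=K\ge32$ is even and $T\ge16^3$, then*
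$$\max_i\mathbb E[R_i(T)]=\Omega\big(\min\{T^{2/3},\sqrt{NT}\}\big).$$

*For fixed $r$ and $\gamma$, both rates are attainable up to logarithmic factors.*

The proof is in Appendix D. For $T\le N^3$, explore-then-commit thus has the optimal rate for the worst-off worker, but it loses a factor $T^{1/6}$ for the average worker.

### 5.2. Optimal Matching, Two-Sided Uncertainty and Transfers

**Corollary 1.** *Under Assumption 1, the expected cumulative loss can be made $\widetilde O(r\gamma^{-4}\sqrt{NKT})$ in each of the following problems.*

*(a) After the initial phase, each round has an arbitrary, known, exogenous family of feasible matchings. The loss is the total reward of the best feasible matching minus that of the one played.*

*(b) Jobs also have an unknown reward matrix satisfying Assumption 1, observed with independent noise. The loss is the least total subsidy that makes the outcome stable, either with or without transfers.*

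Each online round needs one solution of the corresponding problem with known rewards. With no side constraints and fixed $r,\gamma$, part (a) replaces the rate $KT^{2/3}$ by $\sqrt{NKT}$. The $T^{2/3}$ bound of Tang et al. does not need a lower bound on the singular values, whereas ours does.

## 6. Conclusion

A low-rank matching platform can keep valid entry-wise intervals while acting on them. This yields the minimax rate for learning stable matchings, up to logarithms, when rank and conditioning are fixed. We have not optimized the factors in $r$, $\gamma$ and $L$. The results need exact low rank, independent noise, and arrivals that do not react to the raw rewards. The optimal rate of total envy without a lower bound on the singular values remains open.

## Appendix A. Proof of Theorem 1

### A.1. Major Steps of the Proof

Let $L_0=\log(48MH/\delta)$, so that $\lambda^2=16HL_0$ and $\lambda\ge8$. For $h\in[H-1]$, define
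$$D^h_m=y^{h+1}_m-y^h_m,\quad \Psi_h=\sum_mc^h_m\psi_m,\quad k_h=\sum_m(c^h_m)^2,\quad s_h=\sum_{g=h}^{H-1}k_g.$$
Note that $D^h_m=\xi^{h+1}_m-\xi^h_m$. The first lemma says that many corrections require a large deviation of the errors.

**Lemma 1.** *For every $h\in[H-1]$, $\ \sum_mc^h_mD^h_m\ge\frac\lambda2\big(k_h+\|\Psi_h\|^2\big)$.*

The second lemma bounds that deviation by the information released.

**Lemma 2.** *Outside an event of probability at most $\delta$, the following hold whenever all $\mathcal G_h$ hold:*
$$\sum_mc^h_mD^h_m\le2\sqrt{(s_{h-1}+1)L_0}\,\|\Psi_h\|+2k_h\qquad(2\le h\le H-1),\tag{2}$$
$$|\xi^H_m|\le\sqrt{(s_{H-1}+1)L_0}+1\qquad(m\in[M]).\tag{3}$$

### A.2. Proof of Theorem 1

Assume that all $\mathcal G_h$, (2) and (3) hold. Since $|D^h_m|\le2Q$, Lemma 1 and Cauchy–Schwarz give $\lambda k_h/2\le2Q\sqrt{Mk_h}$. Hence $k_h\le16MQ^2/\lambda^2\le MQ^2/H$, and so $s_1\le MQ^2$.

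For $2\le h\le H-1$, put $x^2=(s_{h-1}+1)L_0$. We have
$$2x\|\Psi_h\|\le\frac\lambda2\|\Psi_h\|^2+\frac{2x^2}\lambda,\qquad 2k_h\le\frac{\lambda k_h}4.$$
Combining these with Lemma 1 and (2) yields
$$k_h\le\frac{8x^2}{\lambda^2}=\frac{s_{h-1}+1}{2H}.$$
Sum this over levels $h,\dots,H-1$. Because $s_h$ is nonincreasing in $h$, we get $s_h\le(s_{h-1}+1)/2$. Therefore
$$s_{H-1}\le1+2^{-(H-2)}s_1\le2.$$
By (3), $|y^H_m-\mu_m|\le\sqrt{3L_0}+1\le\lambda$.

After the update for query $m$, we have $|D^h_m-\langle\psi_m,z_h\rangle|\le\lambda$ for every $h$. Summing over $h$ gives $|\widehat\mu_m-y^H_m|\le(H-1)\lambda$, and the theorem follows. ∎

### A.3. Proof of Lemma 1

If $c$ is the number $a$ rounded toward zero, then $ca\ge c^2$. Thus
$$c^h_mD^h_m\ge\lambda(c^h_m)^2+\lambda\sum_{l<m}c^h_lc^h_m\langle\psi_l,\psi_m\rangle.$$
Sum over $m$. The $\psi_m$ are unit vectors, so the resulting double sum equals $(\|\Psi_h\|^2-k_h)/2$. ∎

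### A.4. Proof of Lemma 2

Fix $h\in\{2,\dots,H\}$ and condition on $\omega_1,\dots,\omega_{h-1}$. A *candidate* is an integer array $\tilde c=(\tilde c^g_m)$ indexed by $h-1\le g\le H-1$ and $m\in[M]$.

For each candidate, simulate the interaction, using $\tilde c^g_m$ in place of $c^g_m$ at levels $g\ge h-1$. The values $y^1_m$ and the corrections at levels $g\le h-2$ use only the conditioned folds. The simulation therefore produces a fixed admissible sequence, independent of $\omega_h,\dots,\omega_H$. If $\tilde c$ equals the actual corrections, then induction on $m$ shows that the simulation equals the actual run.

Put $x(\tilde c)^2=(\|\tilde c\|^2+1)L_0$. A candidate with $\|\tilde c\|^2=s$ has $\|\tilde c\|_1\le s$. It is thus a sum of $s$ vectors, each of which is zero or a signed coordinate vector. Hence
$$\sum_{\tilde c}8e^{-x(\tilde c)^2}\le8\sum_{s\ge0}(2MH+1)^se^{-(s+1)L_0}\le16e^{-L_0}.$$

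If $h\le H-1$, apply Assumption 2(b) to each simulated sequence, with coefficients $\tilde c^h$ and threshold $x(\tilde c)$, for folds $h$ and $h+1$. Since $\|\tilde c^h\|_1\le\|\tilde c^h\|^2$, this gives (2).

If $h=H$, apply it to fold $H$, taking each of the $M$ coordinate vectors as coefficients. This gives (3).

The total failure probability is at most $16(2H+M)e^{-L_0}\le\delta$. ∎

## Appendix B. Proof of Theorem 2

### B.1. Major Steps of the Proof

Define
$$a_i=\frac1K\sum_j\Theta_{ij}\hat v_j,\qquad b_j=\frac1N\sum_i\Theta_{ij}\hat u_i,\qquad S=\frac{\widehat U^\top\Theta\widehat V}{NK},$$
and set
$$\rho=\frac{\sqrt2}{\gamma\sqrt n},\qquad\rho'=\rho\sqrt{K/N},\qquad\ell=\sqrt{2rL}.$$
The two lower bounds on $n$ give, respectively,
$$\gamma^{-2}\ell\rho'\le\frac2{C_0},\qquad\gamma^{-2}\ell^2\rho\rho'\le\frac4{C_0\sqrt T}.\tag{4}$$

Given $\widehat U$ and $\widehat V$, each term in a pilot average is unbiased, and it is $(\sqrt2/\gamma)$-subgaussian after centering. The errors
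$$\alpha^h_i=\hat a^h_i-a_i,\qquad\beta^h_j=\hat b^h_j-b_j$$
are therefore independent, and are $\rho$-subgaussian and $\rho'$-subgaussian respectively. A union bound over coordinates shows that, for each $h$,
$$\max_i\|\alpha^h_i\|\le\ell\rho,\qquad\max_j\|\beta^h_j\|\le\ell\rho'\tag{5}$$
except with probability $2r(N+K)e^{-L}$.

Call the samples of Steps 1 and 2, together with pilot $0$, the *base data*.

**Lemma 3.** *With probability at least $1-\delta/4$ over the base data, $S$ and $\widehat S$ are invertible, and for all $i,j$,*
$$\Theta_{ij}=a_i^\top S^{-1}b_j,\qquad\|a_i\|,\|b_j\|\le1,\qquad\|a^0_i-a_i\|\le\ell\rho,\qquad\|b^0_j-b_j\|\le\ell\rho'.$$
*Moreover, $\|G\|\le8/\gamma$, and $\Delta=G-S^{-1}$ satisfies $\|\Delta\|\le C\gamma^{-2}\ell\rho/\sqrt N$.*

Condition on such base data and on the exogenous variables. For each $h\in[H]$, draw an independent table of noises $(\varepsilon^h_{t,e})$ for all rounds and pairs. When $e\in X_t$ is assigned to fold $h$, reveal $\Theta_e+\varepsilon^h_{t,e}$. The assignment precedes the observation, so this does not change the law of the process.

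Let $\omega_h$ consist of this table and pilot $h$. These folds are independent. Let $\mathcal G_h$ be the event that (5) holds and $\max_{t,e}|\varepsilon^h_{t,e}|\le L$.

A query consists of a round $t$, a pair $e$, and the matchings $X_1,\dots,X_{t-1}$. The admissible query sequences are those generated by sequences of matchings. A query determines all past fold assignments, and hence $w_{t,e}$ and $\psi_{t,e}$.

**Lemma 4.** *The targets $\Theta_e/(10w_{t,e})$, the estimates $\widehat\Theta^h_{t,e}/(10w_{t,e})$ and the vectors $\psi_{t,e}$ satisfy Assumption 2 with $Q=e^L$.*

**Lemma 5.** *For every sequence of matchings,*
$$\sum_t\sum_{e\in X_t}w_{t,e}^2\le N+2H^2r(N+K)\log(1+T).$$

### B.2. Proof of Theorem 2

There are $2H+4$ samples. In each, the degree of every worker and job is constant or binomial, with mean at most $2n$. By the Chernoff bound, all degrees are at most $4n$ except with probability $\delta/4$. This proves (i).

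All $\mathcal G_h$ hold except with probability $\delta/4$. Under our conditioning, the decision rule makes each query a fixed function of the earlier answers. Also $MQ^2\le e^{3L}\le2^{H-2}$. Lemma 4 and Theorem 1 now give (ii), with further failure probability $\delta/4$. Lemma 3 accounts for the remaining $\delta/4$.

Finally, $H\lambda=O(L^2)$, so Lemma 5 gives the first bound in (iii). The second follows by Cauchy–Schwarz over at most $NT$ terms. ∎

### B.3. Proof of Lemma 3

Write $\Theta=U\Lambda V^\top$, where $U^\top U=NI$, $V^\top V=KI$, and $\Lambda\succeq\gamma I$ is diagonal. Row $i$ of $\Theta$ has squared norm $K\|\Lambda u_i\|^2\le K$, where $u_i$ is row $i$ of $U$. So the rows of $U$, and likewise those of $V$, have norm at most $1/\gamma$.

*Subspaces.* We use the matrix Bernstein inequality (Tropp 2012, Theorem 1.6). Let $Z_l$ be independent centered $N\times K$ matrices with $\|Z_l\|\le b$. Let $v$ bound the norms of both $\sum\mathbb EZ_lZ_l^\top$ and $\sum\mathbb EZ_l^\top Z_l$. Then
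$$\mathbb P\Big[\Big\|\sum Z_l\Big\|\ge x\Big]\le(N+K)\exp\Big(-\frac{x^2}{2v+2bx/3}\Big).$$
For the centered terms of $\bar\Theta$, we can take $b=2KL/n$ and $v=K^2L^2/n$. Clipping changes the mean of a reward by at most $\int_{L-1}^\infty2e^{-x^2/2}dx\le e^{-L}$. Except with probability $2Ke^{-L}$, we therefore have
$$\epsilon:=\frac{\|\bar\Theta-\Theta\|}{\sqrt{NK}}\le CL^2\sqrt{\frac K{Nn}}+e^{-L}\le\frac{\gamma}{6\sqrt r}.$$

By Weyl's inequality, Step 1 keeps exactly $\operatorname{rank}(\Theta)$ singular vectors. Let $\Pi$ project onto the retained left singular vectors. Then $\|(I-\Pi)\Theta\|\le2\epsilon\sqrt{NK}$, so all principal angles between the two subspaces have sine at most $2\epsilon/\gamma$.

Consequently, for some orthogonal matrix $O$, the scaled left singular vectors are within Frobenius distance $\sqrt{2rN}\cdot2\epsilon/\gamma\le\sqrt N/2$ of $UO$. Projecting the rows cannot increase this distance. Hence $P=\widehat U^\top U/N$ has all singular values at least $1/2$. The same holds for $P'=V^\top\widehat V/K$.

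It follows that $S=P\Lambda P'$ satisfies $\|S^{-1}\|\le4/\gamma$. Since $a_i^\top=u_i^\top\Lambda P'$ and $b_j=P\Lambda v_j$, we get $a_i^\top S^{-1}b_j=\Theta_{ij}$.

Shrinking rows does not increase the operator norm. Thus $\|\widehat V\|\le\sqrt K$ and $\|\widehat U\|\le\sqrt N$, which give $\|a_i\|,\|b_j\|\le1$. The bounds on $a^0_i$ and $b^0_j$ then follow from (5).

*Core.* Fix unit vectors $x,x'$. After centering, each term $y\langle x,\hat u_i\rangle\langle x',\hat v_j\rangle$ is subgaussian with parameter $\sqrt2|\langle x,\hat u_i\rangle|/\gamma$. Since $\sum_i\langle x,\hat u_i\rangle^2\le N$, the variable $x^\top(\widehat S-S)x'$ is $(\rho/\sqrt N)$-subgaussian.

Take a union bound over two $1/4$-nets of the sphere, each of size at most $9^r$. Except with probability $2e^{-L}$,
$$\|\widehat S-S\|\le C\ell\rho/\sqrt N\le\gamma/8,$$
where the last step uses (4). Hence $\|G\|\le8/\gamma$. The bound on $\Delta$ follows from $\Delta=G(S-\widehat S)S^{-1}$. The failure probabilities sum to at most $\delta/4$. ∎

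### B.4. Proof of Lemma 4

Fix a fold $h$. We omit its superscript from $\alpha,\beta,\hat b,\varepsilon,g$ and $\Sigma$.

*Step 1: Decompose the pilot error.* By Lemma 3,
$$\widetilde\Theta^h_{ij}-\Theta_{ij}=\alpha_i^\top G\hat b_j+a_i^\top G\beta_j+a_i^\top\Delta b_j=\langle\phi_{ij},\vartheta\rangle+E_{ij}.$$
Here $\vartheta$ has block $G^\top\alpha_i+\Delta^\top a_i$ for worker $i$ and block $G\beta_j$ for job $j$, and
$$E_{ij}=\underbrace{\alpha_i^\top G(\hat b_j-b^0_j)}_{E^1_{ij}}+\underbrace{(a_i-a^0_i)^\top G\beta_j}_{E^2_{ij}}+\underbrace{a_i^\top\Delta(b_j-b^0_j)}_{E^3_{ij}}.$$
For large $C_0$, Lemma 3 and (4) imply
$$\sqrt2\|G\|\rho'\le1,\quad\sqrt{2N}\|\Delta\|\le1,\quad2\|G\|\ell^2\rho\rho'\le\frac1{3\sqrt T},\quad|E^3_{ij}|\le\frac1{3\sqrt{NT}}.\tag{6}$$
In particular, $|E_e|\le T^{-1/2}$ for all $e$ on $\mathcal G_h$.

*Step 2: Represent the regression error.* Substitute this decomposition into (1). The terms involving $\vartheta$ sum to
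$$\phi_e^\top\vartheta-g_{t,e}^\top(\Sigma_t-2I)\vartheta=2g_{t,e}^\top\vartheta.$$
Therefore
$$\widehat\Theta^h_{t,e}-\Theta_e=E_e+\langle\psi^h_{t,e},\zeta\rangle,\qquad\zeta=\big(\sqrt2\vartheta,\ (\varepsilon_{s,f}-E_f)_{s,f}\big).\tag{7}$$
On $\mathcal G_h$, we have $\|\zeta\|\le\ell\sqrt{2K}+1+(L+1)\sqrt{NKT}\le e^L$. Also, $w_{t,e}$ is at least both $T^{-1/2}$ and $\|\psi^h_{t,e}\|$. This proves Assumption 2(a).

*Step 3: Bound $\zeta$ along fixed matchings.* Fix a sequence of matchings. Let $(p,p')$ be a fixed unit vector such that $p'$ is supported on $\{(s,f):f\in X_s\}$. The inner product $\langle(p,p'),\zeta\rangle$ is a signed sum of the following terms.

1. The noise term $\sum p'_{s,f}\varepsilon_{s,f}$ is 1-subgaussian.

2. The random part of $\sqrt2\langle p,\vartheta\rangle$ is linear in the independent vectors $\alpha_i,\beta_j$. It is 1-subgaussian by the first bound in (6).

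3. The term $\sum p'_{s,f}E^1_f$ equals $\sum_i\langle\alpha_i,d_i\rangle$, where
$$d_i=\sum_{s,j}p'_{s,(i,j)}G(\hat b_j-b^0_j).$$
Condition on values of the $\beta_j$ that satisfy (5). Worker $i$ is matched at most $T$ times, so Cauchy–Schwarz gives
$$\|d_i\|^2\le(2\|G\|\ell\rho')^2\,T\sum_{s,j}(p'_{s,(i,j)})^2.$$
By (6), $\rho^2\sum_i\|d_i\|^2\le1$. This term is therefore conditionally 1-subgaussian.

4. The term $\sum p'_{s,f}E^2_f$ is linear in the $\beta_j$, with coefficients fixed by the base data. Each job is matched at most $T$ times, so the same calculation shows that it is 1-subgaussian.

5. The two remaining terms are deterministic. Their absolute values are at most $\sqrt{2N}\|\Delta\|\le1$ and $\|p'\|_1\max_f|E^3_f|\le1$. The second bound uses that $p'$ has at most $NT$ nonzero entries.

On $\mathcal G_h$, each of the four random terms exceeds $2x$ in absolute value with probability at most $2e^{-2x^2}$. For $x\ge1$, we conclude that
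$$\mathbb P\big[\mathcal G_h\text{ holds and }|\langle(p,p'),\zeta\rangle|>10x\big]\le8e^{-x^2}.\tag{8}$$

*Step 4: Combine the queries.* Fix coefficients $c_{t,e}$. The vector $\sum c_{t,e}\psi^h_{t,e}/w_{t,e}$ has the support required in Step 3. It is one block of $\sum c_{t,e}\psi_{t,e}$, so its norm is at most $\|\sum c_{t,e}\psi_{t,e}\|$. In (7), the terms $E_e/(10w_{t,e})$ contribute at most $\|c\|_1$. Applying (8) proves Assumption 2(b). ∎

### B.5. Proof of Lemma 5

Pairs in one matching have orthogonal features, each of squared norm at most $2$. Hence $F=\sum_{e\in X^h_t}\phi_e\phi_e^\top$ satisfies $F\preceq2I\preceq\Sigma^h_t$. Since $x\le2\log(1+x)$ on $[0,1]$,
$$\sum_{e\in X^h_t}\|\psi^h_{t,e}\|^2=\operatorname{tr}\big((\Sigma^h_t)^{-1}F\big)\le2\log\frac{\det\Sigma^h_{t+1}}{\det\Sigma^h_t}.$$
The sum over $t$ telescopes. It is at most $2r(N+K)\log(1+T)$, because $\Sigma^h_{T+1}\preceq2(1+T)I$.

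For $e\in X^h_t$, the assignment rule gives $w_{t,e}^2\le1/T+H\|\psi^h_{t,e}\|^2$. Summing over the $H$ folds proves the lemma. ∎

## Appendix C. Proofs of Theorem 3 and Corollary 1

### C.1. Proof of Theorem 3

Every envy is at most $2$. If $T<\tau^2K/N$, the total is at most $2NT\le2\tau\sqrt{NKT}$. Otherwise $n=O(\tau\sqrt{KT/N})$.

Work on the event of Theorem 2. The initial phase costs $O(NLn)=O(\tau L\sqrt{NKT})$.

In an online round, $X_t$ is stable for $\widehat\Theta_t+W_t$. Suppose worker $i$ is matched in pair $e$, and job $j$ is open to her. Then
$$\Theta_{ij}\le\widehat\Theta_{t,(i,j)}+W_{t,(i,j)}\le\widehat\Theta_{t,e}+W_{t,e}\le\Theta_e+2W_{t,e}.$$
The same bound holds for the zero reward of staying unmatched. Her envy is thus at most $2W_{t,e}$. If she is unmatched, every open job has a nonpositive upper bound, so her envy is zero.

Theorem 2(iii) bounds the sum of these terms. The failure event adds at most $2NT\delta=N$ in expectation. ∎

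### C.2. Proof of Corollary 1

We handle short horizons, the initial phase and the failure event as above.

For (a), play the feasible matching with the largest sum of upper bounds. That sum is at least the optimal true reward. The loss is therefore at most $2\sum_{e\in X_t}W_{t,e}$.

For (b), run one copy of Algorithm 2 for each side. The noise tables and random choices of either copy are exogenous for the other, so Theorem 2 applies to both. Play an outcome that is stable for the two matrices of upper bounds, clipped to $[-1,1]$.

Subsidize each matched agent by twice its own $W_{t,e}$. Its payoff is then at least its optimistic payoff, while its true reward from any other partner is at most the optimistic one. The subsidized outcome is therefore stable, with or without transfers. Theorem 2(iii) bounds the total subsidy. ∎

## Appendix D. Proof of Theorem 4

### D.1. Major Step of the Proof

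We compare a null matrix $\Theta^0$ with alternatives $\Theta^j$. Each alternative adds $\epsilon$ to some entries of column $j$. Let $n_j$ count the observations of those entries.

By the chain rule, the Kullback–Leibler divergence between the two histories is $\epsilon^2\mathbb E_0[n_j]/2$. Let $V_j\in[0,\bar V]$ be functions of the history. Pinsker's and Jensen's inequalities give
$$\operatorname*{avg}_j\mathbb E_j[V_j]\ge\operatorname*{avg}_j\mathbb E_0[V_j]-\frac{\bar V\epsilon}2\sqrt{\operatorname*{avg}_j\mathbb E_0[n_j]}.\tag{9}$$

### D.2. Proof of Part (a)

Let all jobs use the same ranking, and call its first $\lfloor N/2\rfloor$ workers *senior*. Let every entry of $\Theta^0$ be $1/2$. For $j\in[K]$, obtain $\Theta^j$ by adding
$$\epsilon=\tfrac12\min\{1,\sqrt{K/(NT)}\}$$
to all of column $j$. These matrices have rank one and satisfy Assumption 1.

Let $V_j$ count the rounds in which no senior worker holds job $j$. Then $\operatorname{avg}_jV_j\ge T/2$ and $\operatorname{avg}_jn_j\le NT/K$. By (9), some $j$ has $\mathbb E_j[V_j]\ge T/4$.

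Under $\Theta^j$, every senior worker has envy at least $\epsilon$ in each such round. Since $\lfloor N/2\rfloor\ge N/3$, the expected total envy is at least $N\epsilon T/12$. ∎

### D.3. Proof of Part (b)

Write $N=K=2d$, and set
$$s=\lceil dT^{-1/3}\rceil\le d/8,\qquad\epsilon=\tfrac16\sqrt{d/(sT)}\le1/96.$$
There are $d$ jobs of type A and $d$ of type B. There are $d-s$ workers of type A. The workers of type B consist of $d$ *regular* and $s$ *special* workers. Type A jobs rank the special workers first, and type B jobs rank the regular workers first.

Under $\Theta^0$, a pair has reward $1$ if the types agree and $0$ otherwise. For each type A job $j$, let $\Theta^j$ raise its reward for all type B workers to $\epsilon$. All these matrices have rank two. Their second singular values are at least $\sqrt{d(d-s)}-\epsilon\sqrt{2d}\ge d/2$, so Assumption 1 holds.

Let $\bar R$ be the largest expected cumulative envy of any worker on any of these matrices. If $\bar R>sT/(4d)$, then $\bar R>T^{2/3}/4$ and we are done. Assume otherwise.

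Let $z_t$ count the regular workers who do not hold a type B job in round $t$. Each of them has an open type B job, and so has envy $1$ under $\Theta^0$. Hence
$$\mathbb E_0\Big[\sum_tz_t\Big]\le d\bar R\le sT/4.$$
In round $t$, at most $z_t$ special workers hold type B jobs, and at most $s+z_t$ type B workers hold type A jobs.

Let $V_j\le sT$ count the pairs consisting of a round and a special worker such that she holds no type B job and no special worker holds job $j$. Averaging over the $d$ type A jobs,
$$\operatorname*{avg}_j\mathbb E_0[V_j]\ge\Big(1-\frac sd\Big)\frac{3sT}4\ge\frac{5sT}8,\qquad\operatorname*{avg}_j\mathbb E_0[n_j]\le\frac{5sT}{4d}.$$
By (9), some $j$ has $\mathbb E_j[V_j]\ge sT/2$.

Under $\Theta^j$, the total envy of the $s$ special workers is at least $\epsilon V_j$. Therefore
$$\bar R\ge\frac{\epsilon T}2=\frac1{12}\sqrt{\frac{dT}s}.$$
The claim follows from $s\le2\max\{1,dT^{-1/3}\}$. ∎

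### D.4. Proof of Attainability

Theorem 3 attains the rate in (a). For (b), use the better of the following two policies, each with failure probability $1/T$.

The first policy runs the initial phase with $n=\lceil\max\{\tau^2,T^{2/3}\}\rceil$ and commits to a stable matching for $\widetilde\Theta^1$. Lemma 3 and (5) use only $n\ge\tau^2K/N$. Together with the first identity in Appendix B.4, they give $\max_e|\widetilde\Theta^1_e-\Theta_e|=\widetilde O(n^{-1/2})$ for fixed $r$ and $\gamma$. Each worker's cumulative envy is then $\widetilde O(n+T/\sqrt n)=\widetilde O(T^{2/3})$.

The second policy runs Gale–Shapley on separate upper confidence bounds for each pair. After $k$ observations of a pair, its width is $O(\sqrt{L/\max\{k,1\}})$. By the argument of Appendix C.1, a worker's envy is at most twice the width of her matched pair. She has only $K=N$ pairs, so these widths sum to $\widetilde O(\sqrt{NT})$. ∎
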